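# Acute Costs Make a Lone Primal-Dual Learner Chaotic

Claude

*Autonomous unpublished manuscript*

## Abstract

A primal-dual learner keeps one Lagrange multiplier per budget and runs multiplicative weights on the penalized payoffs. Chaos in such learners has been attributed to an opponent, which enlarges their oscillation, and to the multiplier's lower bound, which folds it back. We show that with two or more budgets neither is needed. We study one learner on a fixed linear program with $m$ binding budgets. For slow multipliers it becomes a stack of $m$ falling balls that exchange mass when they collide. If the cost vectors of the optimal actions form an acute simplex, every orbit of this limit that avoids triple ties expands at a uniform exponential rate. Almost every orbit has exactly $m-1$ positive Lyapunov exponents. The update itself has positive topological entropy at fixed, arbitrarily small step sizes. For two budgets the right angle is the threshold: every obtuse cost triangle admits budgets for which the limit has zero exponents on a set of positive measure.

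## 1 Introduction

A bidder may have to meet both a spending cap and a return target, and a safe reinforcement learner may face several limits at once. Primal-dual learning gives each limit its own multiplier (Arrow et al., 1958). The simplest task for such a learner has fixed payoffs and no other agent. It is a linear program.

Anonymous (2027) measures chaos in this learner on random two-player games with one budget each. That paper explains it by two ingredients: coupling between the players stretches the oscillation, and multipliers near zero fold it. One of its controls suggests a further cause. At budget ratio $0.9$, a second independent budget raises the chaotic fraction from $0.31$ to $0.63$, while a copy of the first budget does not raise it. We therefore ask two questions. (1) Can a learner's own budgets make it chaotic, with no opponent and no multiplier near a bound? (2) Which property of the costs decides this?

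We make three contributions. (1) **A falling-ball model:** For acute costs we identify the slow-multiplier limit with a system of falling balls. We prove that each binding budget after the first adds one positive exponent. (2) **Chaos of the update:** We prove exponential sensitivity, over long finite runs, for almost every initial multiplier near the optimum. We also prove positive topological entropy at fixed small step sizes. (3) **A threshold at the right angle:** With two budgets, acute cost triangles give a chaotic limit wherever the budget lies inside them. This fails for every obtuse triangle.

## 2 Related Work

One thread proves that learning can be chaotic. Palaiopanos et al. (2017) use large steps. The volume expansion of Cheung & Piliouras (2019) comes from discretization and vanishes in continuous time. In continuous time, Sato et al. (2002) observe chaos numerically in rock-paper-scissors, and van Strien & Sparrow (2011) prove it for fictitious play in $3\times3$ games. The closest result with constraints is that of Anagnostides et al. (2026). They build markets of several autobidders that simulate Chua's circuit, while their chaos for a single bidder needs a large learning rate. Our instances have one learner, arbitrarily small steps, and an explicit open condition on the costs.

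A second thread describes saddle-point dynamics. With Euclidean steps the flow of a convex-concave problem does not increase distances, so it has no positive exponent (Holding & Lestas, 2021). Regularized learning in zero-sum games is Hamiltonian (Bailey & Piliouras, 2019), and alternating updates discretize it symplectically (Wibisono et al., 2022). We start from the same structure.

A third thread, from mechanics, supplies our main tool. Lehtihet & Miller (1986) studied a particle falling in a wedge. Wojtkowski (1990) introduced falling balls and a quadratic form that increases along their orbits. Simányi (1996) proved that their relevant exponents are almost everywhere nonzero for decreasing masses. Wojtkowski (1998; 1999) related falling balls to simple wedges and studied wide wedges. Our chambers and our form $Q$ are adapted from these works. For a regular simplex with a central budget, our limit modulo symmetry is a classical falling-ball system, and Theorem 1(b) follows from Simányi's theorem. A general simplex has no such quotient, and the masses change at collisions. We treat that case and obtain a rate for every regular orbit.

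## 3 Preliminaries

A learner has actions $0,\dots,K-1$ with payoffs $u_k$ and cost vectors $c_k\in\mathbb R^m$. Its budgets form a vector $d$, and we write $a_k=c_k-d$. It runs the multiplier-first update of Anonymous (2027):

$$\lambda^{t+1}=\Pi\Big(\lambda^t+\tau\eta\sum_k x_k^ta_k\Big),\qquad x_k^{t+1}\propto x_k^t\exp\big(\eta(u_k-\lambda^{t+1}\cdot c_k)\big).\tag{1}$$

Here $\eta$ is the step size, $\tau$ the step-size ratio, and $\Pi$ the projection onto $[0,\lambda_{\max}]^m$. We assume throughout that the linear program is nondegenerate and that all budgets bind.

**Assumption 1.** *The vectors $c_0,\dots,c_m$ are the vertices of a simplex with $d$ in its interior. For some $\lambda^*\in(0,\lambda_{\max})^m$, the penalized payoff $u_k-\lambda^*\cdot c_k$ is maximal exactly for $k\le m$.*

Let $\gamma_k$ be the amount by which action $k$ falls short of this maximum. Fix $R>0$ below the distance from $\lambda^*$ to the boundary of $[0,\lambda_{\max}]^m$, and with $R|a_k|<\gamma_k$ for all $k>m$.

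The costs are *acute* if all dihedral angles of the simplex are below $\pi/2$. This condition is open, and it holds with positive probability for independent uniform costs. One example has costs $(0,0),(2,1),(1,2)$, payoffs $0,3,3$, and $d=\lambda^*=(1,1)$.

## 4 Methodology

### 4.1 The slow-multiplier limit

Start from the uniform strategy. Put $h=\tau\eta$, $p^t=\lambda^*-\lambda^t$ and $q^t=h(p^1+\dots+p^t)$. While $\Pi$ is inactive, (1) reads

$$p^{t+1}=p^t-h\sum_kx_k^ta_k,\qquad q^{t+1}=q^t+hp^{t+1},\qquad x_k^t\propto e^{(a_k\cdot q^t-\gamma_kht)/\tau}.\tag{2}$$

In the slow time $s=ht$, its limit as $\tau,\eta\to0$ is the flow $\Phi^s$ of the Hamiltonian

$$H(q,p)=\tfrac12|p|^2+\max_{k\le m}a_k\cdot q.\tag{3}$$

The maximizing action $k$ is the *leader*. While it leads, $\dot q=p$ and $\dot p=-a_k$. Energy levels are compact. The scaling $(q,p,s)\mapsto(\kappa^2q,\kappa p,\kappa s)$ maps orbits to orbits, so all positive levels are equivalent.

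An orbit segment is *regular* if the leader is unique except at finitely many interior times, at each of which exactly two actions tie. We call these times *switches*.

### 4.2 The falling-ball model

Order the optimal actions as $k_0,\dots,k_m$. Let $F_r$ be the face with vertices $a_{k_0},\dots,a_{k_r}$, and let $b_r$ be the point of its affine hull nearest the origin. Thus $b_0=a_{k_0}$ and $b_m=0$. Put $f_r=b_{r-1}-b_r$ for $1\le r\le m$.

**Lemma 1 (Chambers).** *For acute costs, each $b_r$ lies in the relative interior of $F_r$, and the $f_r$ form an orthogonal basis. Write $q=\sum y_rf_r$. The chambers $\{0\le y_1\le\dots\le y_m\}$, one per ordering, tile $\mathbb R^m$. In a chamber, $k_0$ is a leader, and $k_j$ ties with it exactly when $y_j=0$. With $y_0=0$, crossing the wall $y_r=y_{r+1}$ exchanges $k_r$ and $k_{r+1}$.*

Write $p=\sum v_rf_r$. Since $a_{k_0}=\sum f_r$, the motion in a chamber is

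$$\dot y_r=v_r,\qquad\dot v_r=-1.$$

These are $m$ falling balls with heights $y_r$ and masses $|f_r|^2$. We call a crossing of the wall $y_r=y_{r+1}$ a *collision of level $r$*. Level $0$ is a bounce on the floor, which is a switch. Higher levels change only the coordinates. Define

$$P=\sum_r\big(y_r+\tfrac12v_r^2\big)f_r,\qquad Q=\delta P\cdot\delta p,$$

where $\delta$ denotes the variation along a tangent vector. Between collisions $\delta P$, $\delta p$ and $Q$ are constant. Below, $C$ denotes positive constants that depend only on $a_0,\dots,a_m$.

**Lemma 2 (Collisions).** *For acute costs, each transversal collision has an impact speed $w>0$, a smooth function of the incoming state, with these properties at level $r$.*

*(a) $v_{r+1}$ rises by between $w/C$ and $Cw$. If $r\ge1$, $v_r$ falls by at most $Cw$. Other velocities are unchanged.*

*(b) $\delta P$ changes by at most $Cw|\delta w|$, and $Q$ rises by between $w\,\delta w^2/C$ and $Cw\,\delta w^2$.*

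*(c) If $r=0$, then $|(a_{k_0}-a_{k_1})\cdot\delta P|\le Cw|\delta w|$. If $r\ge1$, then $\delta w=\nu\cdot\delta p/|\nu|^2$ for a fixed normal $\nu$ of the wall.*

*(d) If $\delta w=0$, no $\delta v_j$ changes, and for $r\ge1$ we have $\delta v_r=\delta v_{r+1}$.*

Acuteness gives the sign in (b). Since $Q$ never falls, collisions cannot undo earlier stretching. Since the balls must be held up against gravity, collisions occur at a steady total rate.

## 5 Results

Table 1 lists the results, and Appendix A proves them. None rests on simulation.

Table 1: The system and scope of each result.

| Statement | System | Scope |
|---|---|---|
| Uniform expansion (Thm. 1a) | limit flow, acute | every regular orbit |
| $m-1$ positive exponents (Thm. 1b) | limit flow, acute | almost every orbit |
| Exponential sensitivity (Thm. 2) | update, acute, $\tau,\eta\to0$ | almost every $\lambda^0$ near $\lambda^*$, finite runs |
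| Positive entropy (Thm. 3) | update, acute, fixed $\tau,\eta$ | a compact invariant set |
| Zero exponents (Thm. 4) | limit flow, obtuse, $m=2$ | positive measure of budgets and orbits |

### 5.1 Each budget after the first adds a positive exponent

With one budget the limit is a single bouncing ball, and every orbit is periodic. A second ball changes this.

**Theorem 1 (The limit is chaotic).** *Let $m\ge2$ and let the costs be acute.*

*(a) There is $\chi>0$ such that $\|D\Phi^S\|\ge e^{\chi S}/C$ along every regular segment of length $S$ and energy $1/2$.*

*(b) On each positive energy level, almost every orbit is regular and has exactly $m-1$ positive and $m-1$ negative Lyapunov exponents.*

The count is the largest possible, because the flow direction and the energy each contribute a zero exponent.

### 5.2 The update inherits the chaos

Runs that start from the uniform strategy form a null set, so Theorem 1(b) says nothing about them. The estimate behind part (a) covers them.

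**Theorem 2 (Sensitivity from the uniform strategy).** *Let $m\ge2$, let the costs be acute, and let $x^0$ be uniform. There is $\chi>0$ such that, for almost every $\lambda^0$ with $|\lambda^0-\lambda^*|<R$ and all large $S$ outside a discrete set,*

$$\lim_{\tau,\eta\to0}\left|\det\frac{\partial\lambda^T}{\partial\lambda^0}\right|\ \ge\ \exp\frac{\chi S}{|\lambda^0-\lambda^*|},\qquad T=\Big\lfloor\frac S{\tau\eta}\Big\rfloor.$$

*For small $\tau$ and $\eta$, no multiplier touches a bound during these $T$ steps.*

In this limit, a better initial guess of the multiplier gives faster separation. The next result fixes the step sizes and lets the run continue forever.

**Theorem 3 (Chaos at fixed step sizes).** *Let $m\ge2$ and let the costs be acute. For all $\tau<\tau_0$ and $\eta<\eta_0(\tau)$, the update (1) has a compact invariant set of positive topological entropy. On this set the strategy is supported on the optimal actions and $|\lambda-\lambda^*|<R$.*

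By the variational principle and Ruelle's inequality, uncountably many runs in this set have a positive Lyapunov exponent.

### 5.3 An obtuse angle allows quasi-periodic motion

**Theorem 4 (The angle condition is sharp).** *Let $m=2$ and let $c_0,c_1,c_2$ form an obtuse triangle. For a positive-measure set of budgets $d$ inside it, the limit flow has only zero exponents on a positive-measure subset of each positive energy level.*

## 6 Conclusion

A primal-dual learner can be chaotic on a linear program with three actions and two budgets. It needs no opponent, no large step and no contact with a bound. In the slow-multiplier limit the angles between the cost vectors govern the effect.

Three questions remain open. We do not prove a positive exponent on a positive-measure set of infinite runs at fixed $\tau$. We do not treat multipliers started at zero, where the projection acts. We also do not classify right-angled costs, or obtuse costs with $m\ge3$.

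## References

I. Anagnostides, I. Gemp, G. Piliouras, K. Spendlove. Chaos in autobidding auctions. arXiv:2602.09118, 2026.

Anonymous. Binding budgets destabilize primal-dual learning in random games. Under review at ICLR, 2027.

K. Arrow, L. Hurwicz, H. Uzawa. *Studies in Linear and Non-Linear Programming*. Stanford, 1958.

J. Bailey, G. Piliouras. Multi-agent learning in network zero-sum games is a Hamiltonian system. *AAMAS*, 2019.

Y. K. Cheung, G. Piliouras. Vortices instead of equilibria in minmax optimization. *COLT*, 2019.

B. Fayad, R. Krikorian. Herman's last geometric theorem. *Ann. Sci. ENS* 42, 2009.

M. Hirsch, C. Pugh, M. Shub. *Invariant Manifolds*. Springer, 1977.

T. Holding, I. Lestas. Stability and instability in saddle point dynamics, Part I. *IEEE Trans. Autom. Control* 66, 2021.

A. Katok. Lyapunov exponents, entropy and periodic orbits for diffeomorphisms. *Publ. Math. IHÉS* 51, 1980.

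A. Katok, B. Hasselblatt. *Introduction to the Modern Theory of Dynamical Systems*. Cambridge, 1995.

H. Lehtihet, B. Miller. Numerical study of a billiard in a gravitational field. *Physica D* 21, 1986.

C. Liverani, M. Wojtkowski. Ergodicity in Hamiltonian systems. *Dynamics Reported* 4, 1995.

G. Palaiopanos, I. Panageas, G. Piliouras. Multiplicative weights update with constant step-size in congestion games. *NeurIPS*, 2017.

Y. Sato, E. Akiyama, J. D. Farmer. Chaos in learning a simple two-person game. *PNAS* 99, 2002.

N. Simányi. The characteristic exponents of the falling ball model. *Commun. Math. Phys.* 182, 1996.

S. van Strien, C. Sparrow. Fictitious play in 3×3 games: chaos and dithering behaviour. *Games Econ. Behav.* 73, 2011.

A. Wibisono, M. Tao, G. Piliouras. Alternating mirror descent for constrained min-max games. *NeurIPS*, 2022.

M. Wojtkowski. A system of one dimensional balls with gravity. *Commun. Math. Phys.* 126, 1990.

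M. Wojtkowski. Hamiltonian systems with linear potential and elastic constraints. *Fund. Math.* 157, 1998.

M. Wojtkowski. Complete hyperbolicity in Hamiltonian systems with linear potential and elastic collisions. *Rep. Math. Phys.* 44, 1999.

## A Proofs

The costs are acute and $m\ge2$ in Appendices A.1 to A.6.

### A.1 Chambers and collisions

*Proof of Lemma 1.* Let $\beta_i$ be the barycentric coordinates of a simplex and $e_i=\nabla\beta_i$. Acuteness means $e_i\cdot e_j<0$ for $i\ne j$. On the facet opposite vertex $l$, the corresponding inner products are

$$e_i\cdot e_j-(e_i\cdot e_l)(e_j\cdot e_l)/|e_l|^2<0.$$

So all faces are acute, a fact due to Fiedler. Orthogonal projection onto that facet replaces $\beta_i$ by $\beta_i-\beta_l\,e_i\cdot e_l/|e_l|^2$, so it sends interior points to interior points.

The point $b_m=0$ is interior, and $b_{r-1}$ is the projection of $b_r$. Hence each $b_r$ is interior to $F_r$, and $f_r$ is a nonzero outward normal of $F_{r-1}$ within $F_r$. In particular the $f_r$ are orthogonal.

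Since $q=\sum_{r<m}(y_{r+1}-y_r)b_r$, the chamber is the cone on $b_0,\dots,b_{m-1}$. These simplices form a barycentric subdivision of the boundary of the cost simplex. This gives the tiling and the rule for crossing a wall.

For $j\le r$ we have $b_r\cdot a_{k_j}=|b_r|^2$. For $j>r$, reorder the later actions so that $j=r+1$, which leaves $b_r$ unchanged. Then

$$b_r\cdot(b_r-a_{k_j})=f_{r+1}\cdot(b_r-a_{k_j})>0.\tag{4}$$

So $(a_{k_0}-a_{k_j})\cdot q$ is a combination, with positive coefficients, of the differences $y_{r+1}-y_r$ with $r<j$. It is nonnegative and vanishes exactly when $y_j=0$. ∎

By (4) with $r=0$, each gap $(a_k-a_j)\cdot q$ is strictly concave in time while $k$ leads. It therefore reaches zero with nonzero speed, and $\Phi^S$ is smooth near every regular segment. At a switch from $j$ to $k$, with $\Delta=a_k-a_j$, the variation $\delta q$ is continuous and

$$\delta p\ \mapsto\ \delta p-\frac{\Delta\cdot\delta q}{\Delta\cdot p}\,\Delta.\tag{5}$$

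*Proof of Lemma 2.* **Level $0$.** Only $f_1$ changes. It becomes $f_1^+=-\kappa f_1$ with $\kappa>0$, because $b_1$ is interior to its edge. Put $w=(2y_1+v_1^2)^{1/2}$. The velocity $v_1$ jumps from $-w$ to $w/\kappa$, so

$$\delta v_1^+=\delta v_1+(1+1/\kappa)\,\delta w.$$

The first term of $P$ changes from $w^2f_1/2$ to $-w^2f_1/(2\kappa)$. The first term of $Q$ changes from $|f_1|^2w\,\delta w\,\delta v_1$ to $|f_1|^2w\,\delta w\,\delta v_1^+$. Finally $a_{k_0}-a_{k_1}=(1+\kappa)f_1$ and $f_1\cdot\delta P=|f_1|^2w\,\delta w$. These identities give (a) to (d).

**Level $r\ge1$.** The state and its variation are continuous, and only $b_r$ changes. So $f_r,f_{r+1}$ are replaced by another orthogonal pair in the same plane with the same sum $g$. Choose $\nu\perp g$ in this plane with $|\nu|=|g|$ and $\nu\cdot f_r>0$. It is normal to the wall, and $\nu\cdot f_r^+<0$.

Let $\phi,\phi^+\in(0,\pi/2)$ be the angles that $f_r,f_r^+$ make with $g$. The vectors $-f_r$ and $-f_r^+$ point perpendicularly from $F_{r-1}$ into two facets of $F_{r+1}$. So $\phi+\phi^+$ is a dihedral angle of $F_{r+1}$, and $\phi+\phi^+<\pi/2$.

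Write the component of $p$ in this plane as $\alpha g+w\nu$, with $w>0$ at the crossing. Then

$$v_r=\alpha+w\tan\phi,\quad v_{r+1}=\alpha-w\cot\phi,\qquad v_r^+=\alpha-w\tan\phi^+,\quad v_{r+1}^+=\alpha+w\cot\phi^+.$$

This gives (a), (c) and (d). Comparing coordinates also gives

$$v_r^2f_r+v_{r+1}^2f_{r+1}=(\alpha^2+w^2)\,g+(2\alpha w-2w^2\cot2\phi)\,\nu,$$

and the same formula with $-\phi^+$ in place of $\phi$ after the crossing. Hence

$$P^+-P=\mu w^2\nu,\qquad\mu=\frac{\sin(2\phi+2\phi^+)}{\sin2\phi\,\sin2\phi^+}>0.$$

So $\delta P$ jumps by $2\mu w\,\delta w\,\nu$, and $Q$ jumps by $2\mu|\nu|^2w\,\delta w^2$. ∎

Call a regular segment *generic* if its endpoints are interior to chambers and it crosses walls transversally, one at a time. Near any regular segment the nongeneric ones form a null set. Nonstrict inequalities for generic segments therefore extend to regular ones by continuity, for some choice of chambers containing the endpoints.

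### A.2 Uniform growth

We fix $H=1/2$, so that $|p|\le1$ and $w\le C$.

**Lemma 3.** *There is $S_0$ such that on every generic segment of length $S\ge S_0$, every optimal action leads at some time, and the sum $W_r$ of the impact speeds at level $r$ satisfies $S/C\le W_r\le CS$.*

*Proof.* If action $k$ leads for total time $t_k$, then $|\sum(t_k/S)a_k|\le2/S$. For large $S$ this point is interior to the simplex, so every $t_k$ is positive.

For the sums we use a momentum balance, as in Simányi (1996, Appendix). The velocity $v_{r+1}$ is bounded and falls at unit rate between collisions. With $W_m=0$, Lemma 2(a) gives $CW_r\ge S-C$ and $W_r\le C(S+1+W_{r+1})$. Downward induction on $r$ finishes the proof. ∎

**Lemma 4.** *Let $G$ be the increase of $Q$ over a generic segment of length $S_0$. Then $|\delta P|^2\le CG$ throughout the segment.*

*Proof.* Sum over the collisions. By Cauchy–Schwarz and Lemmas 2(b) and 3,

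$$\sum w|\delta w|\le\Big(\sum w\Big)^{1/2}\Big(\sum w\,\delta w^2\Big)^{1/2}\le C\sqrt G.$$

So $\delta P$ varies by at most $C\sqrt G$. By Lemma 2(c), $|(a_j-a_k)\cdot\delta P|\le C\sqrt G$ holds throughout for every pair $j,k$ that switches. Since every action leads, these pairs contain a spanning tree of $\{0,\dots,m\}$. The edges of the tree form a basis of $\mathbb R^m$, and there are finitely many trees. ∎

**Proposition 1.** *Take a generic segment of length $S\ge2S_0$ and $m$ independent tangent vectors on whose span $Q$ is initially positive definite. Let $D(s)$ be their Gram determinant for $Q$ at time $s$, and $M(s)$ the matrix of their components $\delta p(s)$. Then*

$$(\det M(S))^2\ge D(0)\,e^{S/C}/C.$$

*Proof.* On the span, $Q$ stays positive definite. For $s\ge S_0$, its increase over $[s-S_0,s]$ is thus at most $Q(s)$. Lemma 4 gives $Q\le|\delta P||\delta p|\le C\sqrt Q\,|\delta p|$, that is,

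$$Q(s)\le C|\delta p(s)|^2.\tag{6}$$

In particular $M(s)$ is invertible.

Consider a collision of level $r\ge1$ after time $S_0$. Just before it, some vector in the span has $\delta p=\nu$. This vector has $\delta w=1$ and, by (6), $Q\le C$. The collision multiplies its value of $Q$ by at least $1+w/C$ and lowers $Q$ on no vector. So it multiplies $D$ by at least $1+w/C$.

By Lemma 3 and $w\le C$, we get $D(S)\ge D(0)e^{(S-S_0)/C}$. Finally (6) gives $D(S)\le C(\det M(S))^2$. ∎

### A.3 Almost every orbit is regular

**Lemma 5.** *Almost every orbit on each positive energy level is regular for all time. For almost every $p^0$, the orbit from $(0,p^0)$ is regular for all $s>0$.*

*Proof.* **Switches do not accumulate.** Suppose they accumulate at $s_0$. Let $J$ be the set of actions that lead at times arbitrarily close to $s_0$. Project the orbit onto the span of the $a_i-a_j$ with $i,j\in J$. Near $s_0$ the projection solves a system of the form (3). Its potential is positive away from the origin, by Lemma 1, so its conserved energy is positive.

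At $s_0$ all of $J$ ties, so the projected position vanishes and the projected momentum does not. Thus $(a_i-a_j)\cdot p(s_0)\ne0$ for some $i,j\in J$. One of these two cannot lead just before $s_0$, a contradiction.

Regularity can therefore end only at a tie of three or more actions. Such states have codimension two, so the orbits that reach them form a null set. By scaling, this holds on each level.

**Orbits from the origin.** Take $p^0$ interior to a chamber. The orbit starts in that chamber, with $P=\frac12\sum v_r(0)^2f_r$. A variation $\delta p^0=\sum\xi_rf_r\ne0$ has

$$Q=\sum|f_r|^2v_r(0)\,\xi_r^2>0.\tag{7}$$

These variations form a Lagrangian subspace $L(s)$, on which $Q$ remains nonnegative.

Suppose that the first multiple tie occurs at $s_0$, when $i$ and $j$ catch the leader $k$. For nearby $p^0$, continue the last parabola and let $s_i,s_j$ be the times at which the two gaps vanish. They are smooth in $p^0$, and

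$$\delta(s_i-s_j)=n\cdot\delta q(s_0),\qquad n=\frac{a_k-a_i}{(a_i-a_k)\cdot p}-\frac{a_k-a_j}{(a_j-a_k)\cdot p}\ne0.$$

We claim that this differential is nonzero on $L(s_0)$. The argument checks the alignment of a singularity with $Q$, in the sense of Liverani & Wojtkowski (1995). If the differential vanishes, then $(0,n)$ is symplectically orthogonal to $L(s_0)$ and so belongs to it. Then $(-\epsilon n,n)\in L(s_0-\epsilon)$.

For small $\epsilon$, any chamber containing $q(s_0-\epsilon)$ also contains $q(s_0)$. In such a chamber, with $n=\sum n_rf_r$, this vector has $Q=\sum|f_r|^2v_r(s_0)n_r^2$. The vector $n$ is parallel to the face of the tied actions, so $n_r\ne0$ implies $y_r(s_0)=0$. For such $r$, the inequality $y_r(s_0-\epsilon)\ge0$ forces $v_r(s_0)<0$. Hence $Q<0$, which is impossible.

So the $p^0$ that reach a multiple tie after a given number of switches lie locally in finitely many hypersurfaces. They form a null set. ∎

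Fix an energy level. For each ordered pair of actions, describe a switch by $q$ and the component of $p$ tangent to the wall. These states form bounded open semialgebraic subsets of $\mathbb R^{2m-2}$. The map $\mathcal F$ from one switch to the next is semialgebraic and preserves Lebesgue measure.

Let $\varrho(z)$ be the supremum of the $\varrho\le1$ such that $\mathcal F$ is smooth on the $\varrho$-ball around $z$, with $\|D\mathcal F\|,\|(D\mathcal F)^{-1}\|,\|D^2\mathcal F\|\le1/\varrho$. This function is semialgebraic and positive almost everywhere. By Łojasiewicz's inequality, $\log\varrho$ is integrable. So Oseledets' theorem applies. Flight times are positive and bounded, so the exponents of $\mathcal F$ and the transverse exponents of the flow have the same signs.

### A.4 Proof of Theorem 1

(a) Apply Proposition 1 to the subspace $\delta P=\delta p$, with a basis whose components $\delta p$ are orthonormal. These vectors have norm at most $C$, and $D(0)=1$. Hence $\|D\Phi^S\|^{2m}\ge e^{S/C}/C$ for $S\ge2S_0$. For smaller $S$, volume preservation gives $\|D\Phi^S\|\ge1$.

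(b) Let $G_z$ be the increase of $Q$ over the generic segment of length $S_0$ from $z$. It is a nonnegative quadratic form. If it vanishes on a vector, then $\delta P=0$ by Lemma 4, and every $\delta w$ vanishes. All levels occur, so by Lemma 2(d) all $\delta v_r$ are equal. The vector is then a multiple of the flow direction, which has $\delta P=0$ and $\delta p=-a_{k_0}$.

Since $H=a_{k_0}\cdot P$, adding the flow direction to a vector with $\delta H=0$ does not change $Q$. On $\{\delta H=0\}$ we therefore have $G_z\ge\epsilon(z)|Q|$, with $\epsilon(z)\in(0,1]$ measurable. Along the orbit, a positive value of $Q$ grows by at least the factor $\prod_n(1+\epsilon(\Phi^{nS_0}z))$. By Birkhoff's theorem this growth is exponential for almost every $z$.

The subspace $\delta P=\delta p\perp a_{k_0}$ has dimension $m-1$, and $Q$ is positive definite on it. So at least $m-1$ exponents are positive. Time reversal gives at least $m-1$ negative ones. These exhaust the $2m-2$ transverse directions. ∎

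### A.5 Proof of Theorem 2

Put $V_\tau(q)=\tau\log\sum_{k\le m}e^{a_k\cdot q/\tau}$ and $H_\tau=|p|^2/2+V_\tau$.

**Lemma 6.** *(a) Let $p^0$ be interior to a chamber, with $|p^0|<R$. Suppose that the orbit from $(0,p^0)$ is regular on $(0,S]$. As $\tau,\eta\to0$, the solution of (2) converges to it uniformly, and $\partial p^T/\partial p^0\to\partial p(S)/\partial p^0$.*

*(b) Near any regular segment, the time-$S$ map of $H_\tau$ converges to $\Phi^S$ in $C^1$ as $\tau\to0$, locally uniformly in $S$.*

*Proof.* (a) The interpolated solutions are uniformly Lipschitz. Any limit satisfies $\dot q=p$, and satisfies $\dot p=-a_k$ wherever $k$ alone maximizes $a_k\cdot q-\gamma_ks$. On the regular orbit $|q(s)|\le|p^0|s$, so actions $k>m$ stay strictly behind. At time $0$ and at each switch, the velocity carries $q$ into the open region of the next leader. By induction over the switches, every limit is the regular orbit. In particular $|p^t|<R$ for small $\tau,\eta$, so $\Pi$ is inactive.

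The variations satisfy

$$\delta p^{t+1}=\delta p^t-\eta\operatorname{Cov}_{x^t}(a)\,\delta q^t,\qquad\delta q^{t+1}=\delta q^t+h\,\delta p^{t+1}.$$

Outside $\epsilon$-neighborhoods of time $0$ and of the switches, the covariance is exponentially small in $1/\tau$. Its total contribution there tends to zero.

Near a switch, the covariance is $\sigma'(\theta_t)\Delta\Delta^\top$ up to such an error. Here $\sigma$ is the logistic function and $\theta_t=\Delta\cdot q^t/\tau$. Each step raises $\theta_t$ by $\eta(\Delta\cdot p+O(\epsilon))$. A Riemann sum gives

$$\sum_t\eta\,\sigma'(\theta_t)=\frac1{\Delta\cdot p}+O(\epsilon)+o(1).$$

Near time $0$, the leader's logit exceeds the others by a positive multiple of $\eta t$. So $\sum\eta\|\operatorname{Cov}\|$ is bounded there too.

Gronwall's inequality now bounds the variations uniformly, and $\delta q$ changes by $O(\epsilon)$ in each neighborhood. Since $\delta q^0=0$, the first neighborhood changes $\delta p$ by $O(\epsilon)$. Each of the others produces the jump (5), up to $O(\epsilon)+o(1)$. Let $\epsilon\to0$.

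(b) The same argument applies, with integrals in place of sums, to any convergent sequence of initial points and lengths. ∎

For almost every $p^0=\lambda^*-\lambda^0$, Lemma 5 gives a regular orbit, and (7) lets us apply Proposition 1 from a small positive time. After scaling to energy $1/2$, it gives

$$|\det\partial p(S)/\partial p^0|\ge\epsilon(p^0)\,e^{2\chi S/|p^0|},$$

with $\epsilon(p^0)>0$ and $\chi$ independent of $p^0$. For large $S$ this exceeds $e^{\chi S/|p^0|}$. Lemma 6(a) applies whenever $S$ is not a switch. ∎

### A.6 Proof of Theorem 3

Steps 1 and 2 build a horseshoe for the limit, following Katok (1980). The update does not conserve energy, so its orbits could drift out of this horseshoe. Steps 3 to 5 find orbits that do not drift, by an action minimization of Aubry–Mather type. We restrict to the optimal actions, where $q$ parametrizes the fully mixed strategies, and fix an energy $0<E<R^2/2$.

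**Step 1: charts.** On an invariant set of positive measure, the exponents of $\mathcal F$ are bounded away from zero. Since $\log\varrho$ is integrable, $\varrho$ varies subexponentially along almost every orbit. The Oseledets–Pesin reduction and the tempering lemma (Katok & Hasselblatt, 1995, Supplement) then give $\theta<1$ and measurable affine charts $\Psi_z$, with $\Psi_z(0)=z$, such that the following holds. Use the maximum norm on $\mathbb R^{m-1}\times\mathbb R^{m-1}$. The map $\Psi_{\mathcal Fz}^{-1}\mathcal F\Psi_z$ is smooth on the ball of radius $2$. Its derivative is within $\epsilon=(1-\theta)/10$ of a matrix $\operatorname{diag}(A_z,B_z)$ with $\|A_z^{-1}\|,\|B_z\|\le\theta$.

Let $(g_n)_{n\in\mathbb Z}$ be maps of the unit ball whose derivatives are within $3\epsilon$ of such matrices, with $|g_n(0)|\le\beta\le\epsilon$. Solving $\xi_{n+1}=g_n(\xi_n)$ backward in the first block and forward in the second is a contraction with constant $1-7\epsilon$. So there is a unique orbit in the unit ball, and it has norm at most $\beta/\epsilon$. If two sequences of maps agree for $|n|\le N$, their orbits differ at $n=0$ by at most $2(1-7\epsilon)^N$.

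**Step 2: two blocks.** Choose a positive-measure set $Z$ on which the charts, their inverses and $A_z$ are bounded. Take it so small that changing between the charts of two of its points keeps the bounds of Step 1. Choose distinct points $\zeta_1,\zeta_2$ in the support of the measure on $Z$.

By Poincaré recurrence, for any $\delta>0$ and $i=1,2$ some orbit segment of $\mathcal F$ starts and ends in $Z$ within $\delta$ of $\zeta_i$. Call it loop $i$, and let $n_i$ be its length. By Step 1, every concatenation of the loops is shadowed by an orbit. Repeating loop $i$ alone gives an orbit that returns within $O(\delta)$ of $\zeta_i$.

Let block $1$ consist of $2Nn_2$ copies of loop $1$, and block $2$ of $2Nn_1$ copies of loop $2$. The blocks have equal length. For small $\delta$ and large $N$, any shadowing orbit is within $|\zeta_1-\zeta_2|/4$ of $\zeta_i$ at the middle of each block $i$. Only finitely many maps $g_n$ occur.

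**Step 3: a flow for the update.** Fix $\tau$. On a large ball, Taylor expansion shows that (2) agrees up to $O(h^3)$, with derivatives, with the time-$h$ map of $H_\tau-\frac h2p\cdot\nabla V_\tau$. The discrepancy is symplectic, so it has a generating function of size $O(h^3)$. Switching this function on smoothly during each step makes the update the time-$h$ map of

$$\mathcal H=H_\tau-\tfrac h2\,p\cdot\nabla V_\tau+h^2U_h(q,p,s/h).$$

Here $U_h$ has uniformly bounded derivatives and period $1$ in its last argument. As $\eta\to0$, the vector field of $\mathcal H$ tends to that of $H_\tau$ in $C^1$, as a function of $(q,p,s)$.

**Step 4: invariant cylinders.** Push the finitely many section pieces a short time along the limit flow, so that they lie where the leader is unique. Extend each by scaling to a hypersurface with coordinates $(\xi,e)$, where $e=H$ ranges over a small interval $I$ around $E$. The section maps of the limit, with the time recorded, are

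$$(\xi,e,s)\mapsto\big(g_n(\xi),\ e,\ s+T_n(\xi)\sqrt e\big),\qquad T_n>0.$$

By Lemma 6(b) and Step 3, the section maps of $\mathcal H$ differ from these by $o(1)$ in $C^1$, as first $\eta\to0$ and then $\tau\to0$. They commute with $s\mapsto s+h$. Cut off the difference near the ends of $I$.

Fix a sequence of blocks, with shadowing orbit $(\xi_n)$. The surfaces $\{\xi=\xi_n\}$ are uniformly normally hyperbolic for the limit maps, and tangent vectors to them grow at most linearly. Under uniformly $C^1$-small smooth perturbations, such surfaces persist as a unique nearby invariant sequence of $C^2$ graphs, which are $C^1$-close to them (Hirsch et al., 1977). Call these graphs $\Sigma_n$. By uniqueness they have period $h$ in $s$. In the coordinates $(e,s)$, the map $\Sigma_n\to\Sigma_{n+1}$ is

$$(e',s')=(e,\ s+T_n\sqrt e)+o(1)\quad\text{in }C^1,\qquad T_n=T_n(\xi_n).\tag{8}$$

All errors are uniform in $n$ and in the block sequence.

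**Step 5: confining the energy.** The section maps of $\mathcal H$ preserve $\alpha=\mathcal H\,ds-p\cdot dq$ up to the differential of the action, which has period $h$. On $\Sigma_n$ write $\alpha=Y_n\,ds+dG_n$, where $G_n=\int_E^e\alpha(\partial_e)$ also has period $h$. Then

$$Y_n(E,s)=E+o(1),\qquad\partial_eY_n=d\alpha(\partial_e,\partial_s)=1+o(1).$$

So $Y_n=e+o(1)$, and $Y_n$ and $s$ determine the point of $\Sigma_n$.

By (8), $(s,s')$ are coordinates on the strip $|(s'-s)/T_n-\sqrt E|\le b$. Fix $b>0$ so small that the cutoff is inactive there. On this strip there is a function $\mathcal A_n$ with

$$d\mathcal A_n=Y_{n+1}\,ds'-Y_n\,ds,\qquad\mathcal A_n(s+h,s'+h)=\mathcal A_n(s,s').$$

Minimize

$$\sum_{|n|\le N'}\big[\mathcal A_n(s_n,s_{n+1})-E(s_{n+1}-s_n)\big]$$

over sequences whose consecutive pairs lie in the strips. Modulo a common shift by $h$, this set is compact.

Suppose that some $s_{n+1}-s_n$ is at its upper limit. Subtract $h$ from every $s_j$ with $j>n$. By periodicity only the $n$-th term changes. It decreases, because $Y_{n+1}>E$ near that edge. The lower limit is excluded in the same way. So the minimizer is interior. Its critical point equations say that the incoming and outgoing values of each $Y_n$ agree. It is therefore an orbit of $\mathcal H$ inside the strips.

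Letting $N'\to\infty$ gives a full orbit for each block sequence. Sampled at the times $h\mathbb Z$, these are orbits of (1) in a compact subset of $\{|p|<R\}$. Let $X$ be the closure of their union.

Blocks have bounded duration. Two orbits that stay close have close section crossings, and by Step 2 they then follow the same blocks. So $X$ contains $2^j$ orbits that separate by a fixed distance within a number of steps proportional to $j$. Its entropy is positive. ∎

### A.7 Proof of Theorem 4

Let the obtuse angle be at $c_0$. Put $\alpha=a_0-a_1$, $\beta=a_0-a_2$, $D=\alpha\cdot\beta<0$ and $\Gamma=|\alpha|^2|\beta|^2-D^2$. Let $x,z$ be the barycentric weights of $c_1,c_2$ in $d$. Then

$$a_0=x\alpha+z\beta,\qquad a_1=(x-1)\alpha+z\beta,\qquad a_2=x\alpha+(z-1)\beta.$$

**A periodic orbit.** Start with $p=0$. Let actions $1,0,2$ lead for times $x$, $1-x-z$ and $z$, so that $p(1)=0$. Choose $q(0)$ so that $\alpha\cdot q(x)=\beta\cdot q(1-z)=0$.

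We have $p(x)=-xa_1$ and $p(1-z)=za_2$. Since $D<0$, both have positive product with $\alpha$ and negative product with $\beta$. So $\alpha\cdot q$ increases and $\beta\cdot q$ decreases on $[0,1]$, and the prescribed leaders are the true ones. The orbit then retraces itself and has period $2$. The denominators in (5) at its two switches are

$$\omega_1=-x\,\alpha\cdot a_1>0,\qquad\omega_2=-z\,\beta\cdot a_2>0.$$

**Its trace.** At the two rest points, use the components of $\delta q$ and $\delta p$ orthogonal to $a_1$ and $a_2$, respectively. Let $M$ be the resulting matrix of the half period, with $\det M=1$. By time reversal, the matrix of the second half is $M$ with its diagonal entries exchanged. The return map therefore has trace $4M_{11}M_{22}-2$.

Let $J$ be the rotation by $\pi/2$, and start with $\delta q=Ja_1$, $\delta p=0$. Energy conservation gives $\delta q(1)=\kappa_1Ja_2$ for some $\kappa_1$. By (5),

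$$\kappa_1Ja_2\equiv Ja_1-(1-x)\frac{\alpha\cdot Ja_1}{\omega_1}\,\alpha\pmod{\mathbb R\beta}.$$

Taking the product with $J\beta$ gives $\kappa_1\,a_2\cdot\beta=a_1\cdot\beta-z(1-x)\Gamma/\omega_1$. Expanding shows that $\omega_1\,a_1\cdot\beta=x[z(1-x)\Gamma-D|a_1|^2]$. Together with the symmetric computation for the second half, this gives

$$M_{11}M_{22}=\kappa_1\kappa_2=\frac{xz\,N_1N_2}{\omega_1^2\omega_2^2},$$

$$N_1=z(1-x)^2\Gamma+xD|a_1|^2,\qquad N_2=x(1-z)^2\Gamma+zD|a_2|^2.$$

**The product takes both signs.** It is negative for fixed $x\in(0,1)$ and small $z$. At $x=z=1/2$ we have $N_1=N_2=(\Gamma+D|\alpha-\beta|^2)/8$. Along $(x,z)=\epsilon(|\beta|,|\alpha|)$ we have

$$N_1N_2=\epsilon^2|\alpha||\beta|\,(\Gamma+D|\alpha||\beta|)^2+O(\epsilon^3).$$

Since $|\alpha-\beta|^2>|\alpha||\beta|$, the two brackets cannot both vanish. So the product is positive somewhere inside the triangle.

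Hence the trace is a nonconstant analytic function of $d$ that lies in $(-2,2)$ on a nonempty open set. For almost every $d$ in this set, the orbit is elliptic with a Diophantine rotation number.

Herman's last geometric theorem (Fayad & Krikorian, 2009) states that a Diophantine elliptic fixed point of a smooth area-preserving surface map is accumulated by a positive-measure set of smooth invariant curves, on which the map is smoothly conjugate to rotations. The exponent along each such curve is zero. By area preservation the transverse exponent is zero too. Scaling carries the conclusion to every positive energy level. ∎
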